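# A Sharp Threshold for Approximate Nash Equilibria in Energy-Efficient Multi-Carrier CDMA Power Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In the energy-efficient power control game for multi-carrier CDMA, each user selects its powers on $D$ carriers to maximize the number of bits it delivers per Joule. This game need not have a pure Nash equilibrium. This paper determines how much utility the users must be willing to forgo for a stable operating point to be guaranteed. The receiver is the matched filter or the minimum-mean-square-error (MMSE) detector, each described by its standard large-system formula. The users share one efficiency function, have no power limit, and can all be supported at their target signal-to-interference-plus-noise ratio (SINR).

It is shown that, for any numbers of users and carriers and any channel gains, there is a pure strategy profile in which every user is within a fraction $(1+o(1))\kappa/(8N^2)$ of its best-response utility. Here $N$ is the processing gain and $\kappa>0$ is an explicit curvature of the efficiency function. The constant $\kappa/8$ is optimal for both receivers. For the matched filter it is also a computational threshold, since existence is NP-hard to decide for any smaller constant. A distributed algorithm attains the threshold in polynomially many rounds under any update order. In contrast, the best-response algorithm with matched filters, which had been stated to converge whenever an equilibrium exists, can cycle with a loss that does not vanish as $N$ grows. For matched filters with arbitrary power limits and finitely many efficiency functions, a tolerance of $O(D/N^2)$ is shown to suffice.

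## I. Introduction

A battery-powered terminal is naturally judged by the number of bits it delivers per Joule. Power control games with this utility were introduced in [1], [2] and extended to multiuser receivers in [3]. With one carrier, the game has a unique Nash equilibrium, at which the users operate at a common target SINR $\gamma^*$ when their power limits allow it.

Meshkati, Chiang, Poor and Schwartz [4] formulated the game for $K$ users and $D$ carriers. They showed that a best response places all power on one carrier, and that a Nash equilibrium may fail to exist even when $K=D=2$. They also proposed the best-response multi-carrier power-control (BMP) algorithm. They analyzed it for two users and for three users on two carriers, and stated that the same technique gives convergence for all $K$ and $D$ whenever an equilibrium exists. The general statement also appears in the survey [5].

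Later work treats special cases or modified games. The proofs in [6] concern two users and two carriers, and [7] solves a two-user hierarchical game. In [8], approximate equilibria are constructed when there are at least as many carriers as users, with an accuracy that depends on the gains. If the transmit powers are frozen, carrier selection is a potential game [9]. For general anonymous games with finitely many actions, pure approximate equilibria exist with an error proportional to the influence of one player and growing with the number of actions [10], [11]. In the present game, that influence is of order $1/N$ and becomes large near full load.

The main questions raised in [4] therefore remain. Can a network with arbitrary gains always be operated at a point that no user has an appreciable reason to leave? How small can that reason be made? Can such a point be reached in a distributed way, and does the BMP algorithm reach it?

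We answer these questions for the matched-filter model of [4], and the first three for the large-system MMSE model as well. As in the equilibrium analysis of [4], we take the power limit to be inactive, and we assume that $\gamma^*$ is achievable for all users. The smallest relative utility loss that can always be guaranteed is then

$$
(1+o(1))\,\frac{\kappa}{8N^2},\qquad \kappa=\frac{(\gamma^*)^4\,|f''(\gamma^*)|}{f(\gamma^*)},
$$

where $f$ is the efficiency function. This loss is of second order in $1/N$, and it does not depend on $K$, $D$, the gains or the load. For the matched filter, the same value separates a problem that is always solvable in polynomial time from one that is NP-hard. We give a distributed algorithm that attains it, and we disprove the general convergence statement for the BMP algorithm.

The reason for the result is as follows. An equilibrium fails to exist when a user is attracted to a carrier, the incumbents raise their powers in response, and the newcomer is driven out again. The cycle is broken if the incumbents keep the higher power after the newcomer leaves. This changes their inverse SINR by at most $1/N$, and the cost is of second order because the utility is flat at $\gamma^*$. A leader that raises its SINR to keep one follower away appears in [7]. To make such deterrence consistent over all carriers, we use the prices of the assignment market [12], and our algorithm is an ascending auction in the manner of [13], [14]. The idea of recovering an integral equilibrium through a small perturbation appears for Fisher markets in [15].

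Section II describes the game. Section III proves existence, and Section IV proves the matching lower bounds. Section V treats distributed algorithms, and Section VI treats power limits and heterogeneous users. Section VII concludes. The longer calculations are in the appendices.

## II. The Multi-Carrier Power Control Game

Consider an uplink with $K$ users, $D$ carriers, processing gain $N$ and noise power $\sigma^2$. User $k$ has gain $h_{k\ell}\ge0$ on carrier $\ell$, and at least one of its gains is positive. It chooses powers $p_{k\ell}\ge0$ and is received with power $q_{k\ell}=p_{k\ell}h_{k\ell}$. There is no power limit except in Section VI.

The SINR is $\gamma_{k\ell}=q_{k\ell}/J_{k\ell}$. The *level* $J_{k\ell}$ of noise and interference seen by user $k$ is the solution $J$ of

$$
\frac{\sigma^2}{J}+\frac1N\sum_{j\ne k}e\!\left(\frac{q_{j\ell}}{J}\right)=1,\qquad e(x)=\frac{x}{1+\chi x}. \tag{1}
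$$

The left side is strictly decreasing in $J$, so the solution is unique. For $\chi=0$ we get $J_{k\ell}=\sigma^2+\frac1N\sum_{j\neq k}q_{j\ell}$, the matched-filter model of [4]. For $\chi=1$ we get the Tse–Hanly formula for the MMSE detector [16]. We take (1) as the definition of these two receivers. In both cases,

$$
1/e(x)=1/x+\chi . \tag{2}
$$

Up to a constant factor, the utility of user $k$ is

$$
u_k=\frac{\sum_\ell f(\gamma_{k\ell})}{\sum_\ell p_{k\ell}},
$$

with $u_k=0$ for a silent user. The efficiency function $f$ is continuous, increasing and S-shaped, with $f(0)=0$ and $f(\infty)=1$. The ratio $f(\gamma)/\gamma$ is then nondecreasing up to a point $\gamma^*$ and nonincreasing beyond it [17]. We assume that $f$ is twice continuously differentiable near $\gamma^*$, with $f''(\gamma^*)<0$. Define

$$
\phi(\gamma)=\frac{f(\gamma)/\gamma}{f(\gamma^*)/\gamma^*},\qquad \phi(0)=0 .
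$$

The second derivative of $t\mapsto tf(1/t)$ is $t^{-3}f''(1/t)$. Hence, as $\gamma\to\gamma^*$,

$$
1-\phi(\gamma)=(1+o(1))\,\frac\kappa2\left(\frac1\gamma-\frac1{\gamma^*}\right)^2 . \tag{3}
$$

Let $\hat h_{k\ell}=h_{k\ell}/J_{k\ell}$ be the effective gain, and put $r_{k\ell}=\hat h_{k\ell}/\max_i\hat h_{ki}$. A carrier with $r_{k\ell}=1$ is a *best carrier* for user $k$. With $u_k^{\rm br}=(f(\gamma^*)/\gamma^*)\max_i\hat h_{ki}$, we have

$$
\frac{u_k}{u_k^{\rm br}}=\frac{\sum_\ell p_{k\ell}\,r_{k\ell}\,\phi(\gamma_{k\ell})}{\sum_\ell p_{k\ell}} . \tag{4}
$$

Thus $u_k^{\rm br}$ is the best-response utility. It is attained by transmitting on a best carrier at SINR $\gamma^*$, as shown in [4, Prop. 1].

A pure profile is an **$\varepsilon$-equilibrium** if every user obtains at least $1-\varepsilon$ times its best-response utility. Such a profile may have users transmitting on several carriers.

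Write $e^*=e(\gamma^*)$. A group of $n$ users can share a carrier at SINR $\gamma^*$ if and only if $(n-1)e^*<N$. Sufficiency follows by using equal received powers, and necessity by applying (1) to the weakest user. The largest such $n$ is $m=\lceil N/e^*\rceil$. We call the system **feasible** if each user can be assigned a carrier on which its gain is positive, with at most $m$ users per carrier. When all gains are positive, this means $K\le Dm$.

## III. Existence of an Approximate Equilibrium

Let $N>\gamma^*/2$, and define

$$
\frac1{\gamma_-}=\frac1{\gamma^*}+\frac1{2N},\qquad
\frac1{\gamma_+}=\frac1{\gamma^*}-\frac1{2N},\qquad
\varepsilon_N=1-\min\{\phi(\gamma_-),\phi(\gamma_+)\}.
$$

By (3), $\varepsilon_N=(1+o(1))\kappa/(8N^2)$ as $N\to\infty$.

**Proposition 1**: For either receiver, every feasible system has a profile in which each user transmits only on one of its best carriers and has an SINR in $[\gamma_-,\gamma_+]$. This profile is an $\varepsilon_N$-equilibrium. It can be computed with a number of operations polynomial in $K$ and $D$.

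The proof attaches a *posted level* $\pi_\ell>0$ to each carrier, and has every user of that carrier received with power $\gamma_-\pi_\ell$. Put $e_\pm=e(\gamma_\pm)$, $b_{-1}=0$, and

$$
b_n=\frac{\sigma^2}{1-ne_-/N}\quad\text{if } 0\le n<N/e_-,\qquad b_n=\infty\quad\text{if } n\ge N/e_- .
$$

**Lemma 1**: Suppose that exactly $n\ge0$ users transmit on a carrier, each with received power $\gamma_-\pi$.

1. If $n\geq1$, these users see a level at most $\pi$, or equivalently have SINR at least $\gamma_-$, if and only if $\pi\ge b_{n-1}$.
2. If $\pi\le b_n$, every other user sees a level at least $\pi$ on this carrier, and the $n$ users have SINR at most $\gamma_+$.

*Proof*: At $J=\pi$, the left side of (1) equals $\sigma^2/\pi+(n-1)e_-/N$ for a user of the carrier. It equals $\sigma^2/\pi+ne_-/N$ for any other user. Since the left side decreases in $J$, this proves part 1 and the first assertion of part 2.

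For the last assertion, note that $\gamma_+/\gamma_-\ge e_+/e_-$, and that $1/e_+=1/e_--1/N$ by (2). For a user of the carrier, the left side of (1) at $J=\gamma_-\pi/\gamma_+$ is

$$
\frac{\gamma_+}{\gamma_-}\frac{\sigma^2}{\pi}+\frac{(n-1)e_+}{N}
\ \ge\ \frac{e_+}{e_-}\left(\frac{\sigma^2}{\pi}+\frac{(n-1)e_-}{N}\right)
\ \ge\ \frac{e_+}{e_-}\left(1-\frac{e_-}{N}\right)=1 .
$$

Its level is therefore at least $\gamma_-\pi/\gamma_+$, and its SINR is at most $\gamma_+$. $\Box$

For an assignment $c$ of users to carriers, let $n_\ell$ denote the number of users on carrier $\ell$.

**Lemma 2**: Every feasible system has an assignment $c$ and positive numbers $\pi_1,\dots,\pi_D$ such that

$$
b_{n_\ell-1}\le\pi_\ell\le b_{n_\ell}\ \text{ for all }\ell,\qquad
\frac{h_{k,c(k)}}{\pi_{c(k)}}\ge\frac{h_{ki}}{\pi_i}\ \text{ for all }k,i. \tag{5}
$$

*Proof*: We use the duality argument for assignment markets [12]. Choose $c$ to minimize the Rosenthal-type [18] product

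$$
W(c)=\prod_k\frac1{h_{k,c(k)}}\ \prod_\ell\prod_{j=0}^{n_\ell-1}b_j .
$$

The minimum is finite by feasibility. For this $c$, discard the vacuous inequalities in (5). The rest are difference constraints in the variables $\ln\pi_\ell$ and a reference variable equal to zero. Such a system is solvable unless some simple cycle of its constraints is contradictory.

Consider a chain of carriers $\ell_0,\dots,\ell_d$ and users $k_0,\dots,k_{d-1}$ with $c(k_t)=\ell_t$. Its constraints give $\pi_{\ell_0}\le R\pi_{\ell_d}$, where $R=\prod_t h_{k_t\ell_t}/h_{k_t\ell_{t+1}}$. A contradictory simple cycle has one of two forms.

- It avoids the reference variable, so that $\ell_d=\ell_0$ and $R<1$. Moving each $k_t$ to $\ell_{t+1}$ multiplies $W$ by $R$.
- It contains the reference variable, so that $b_{n_{\ell_0}-1}>Rb_{n_{\ell_d}}$ with $\ell_d\ne\ell_0$. The same moves multiply $W$ by $Rb_{n_{\ell_d}}/b_{n_{\ell_0}-1}$.

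In both cases $W$ decreases, which contradicts the choice of $c$. $\Box$

*Proof of Proposition 1*: Take $c$ and $\pi$ from Lemma 2. Let user $k$ transmit only on $c(k)$, with received power $\gamma_-\pi_{c(k)}$. By Lemma 1 its SINR lies in $[\gamma_-,\gamma_+]$, and for $i\ne c(k)$,

$$
\hat h_{k,c(k)}\ \ge\ \frac{h_{k,c(k)}}{\pi_{c(k)}}\ \ge\ \frac{h_{ki}}{\pi_i}\ \ge\ \hat h_{ki}.
$$

So $c(k)$ is a best carrier, and (4) gives $u_k\ge(1-\varepsilon_N)u_k^{\rm br}$.

Minimizing $W$ is a minimum-cost matching of users to pairs $(\ell,j)$, $0\le j<K$, with costs $\ln(b_j/h_{k\ell})$. The posted levels are then found by a shortest-path computation. $\Box$

The profile remains an $\varepsilon_N$-equilibrium under any power limit that it respects, since a limit only removes deviations.

For $f(\gamma)=(1-\exp(-\gamma))^{100}$, the function used in [4], we have $\gamma^*\approx6.47$ and $\kappa=(\gamma^*)^3-0.99(\gamma^*)^2\approx230$. The leading term $\kappa/(8N^2)$ is about $0.70\%$ for $N=64$, $0.18\%$ for $N=128$, and $0.044\%$ for $N=256$. For $N=128$, the SINR interval is approximately $[6.31,\,6.64]$.

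The decorrelator needs no tolerance when the spreading sequences are linearly independent. Let $\Delta(S)$ be the Gram determinant of the sequences of a set $S$ of users. Then $\hat h_{k\ell}=h_{k\ell}\Delta(S\cup\{k\})/(\sigma^2\Delta(S))$, where $S$ is the set of other users on carrier $\ell$. Moving user $k$ from $\ell$ to $i$ multiplies $\prod_k h_{k,c(k)}\prod_\ell\Delta(c^{-1}(\ell))$ by $\hat h_{ki}/\hat h_{k\ell}$. A maximizer of this product, with all SINRs set to $\gamma^*$, is an exact equilibrium. This agrees with the simulations in [4].

## IV. Tightness and Computational Complexity

For the matched filter, the width $1/N$ of the inverse-SINR interval in Proposition 1 cannot be reduced. Let $0<a\le b$ satisfy $a<N$ and $1/a-1/b<1/N$. We can then choose $h$ with $1+b/N<h<1/(1-a/N)$. Give user 1 the gains $(1,0)$ and user 2 the gains $(h,1)$, and suppose that each uses one carrier with SINR in $[a,b]$. If user 2 is on carrier 2, it sees a level at most $\sigma^2(1+b/N)$ on carrier 1. If it is on carrier 1, it sees a level at least $\sigma^2/(1-a/N)$ there. In neither case is it on a best carrier.

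An $\varepsilon$-equilibrium has more freedom than this, because users may choose inferior carriers or split their power. The next two results show that this freedom does not help. Throughout the section, $s\in(0,1)$ is fixed and

$$
\varepsilon=\frac{s^2\kappa}{8N^2}.
$$

"Large $N$" means larger than a constant depending only on $f$ and $s$.

**Proposition 2**: For either receiver and all large $N$, there is a feasible two-carrier system with no $\varepsilon$-equilibrium. This holds on a nonempty open set of positive gains, and hence with positive probability under independent Rayleigh fading.

**Proposition 3**: Suppose that $s<1/(1+\chi\gamma^*)$, which is no restriction for the matched filter. For every fixed large $N$, with $K$, $D$ and nonnegative gains as input, it is NP-hard to distinguish feasible systems that have an exact Nash equilibrium from those that have no $\varepsilon$-equilibrium.

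The proofs use two lemmas, which are proved in Appendix I. Their error terms are uniform in $K$, $D$ and the gains. Call a user *active* on a carrier if its SINR there is $\gamma^*+O(1/N)$, and *idle* if it is $O(1/N^2)$.

**Lemma 3**: Let $N$ be large, and consider an $\varepsilon$-equilibrium. A user with at most two positive gains is either active or idle on each carrier, and is active on at least one. Wherever it is active, $r_{k\ell}\ge1-5\varepsilon$. A user with only one positive gain has $|1/\gamma-1/\gamma^*|\le(s/2+o(1))/N$ on that carrier.

Fix $\rho\in(0,1)$, and put

$$
n=\left\lfloor\frac{\rho N}{e^*}\right\rfloor,\qquad
\nu=\frac1{1+\chi\gamma^*(1-\rho)},\qquad
L(z)=\frac{\sigma^2}{1-(n+z)e^*/N}.
$$

For bounded $z$ and $z'$,

$$
\frac{L(z)}{L(z')}=1+\frac{e^*}{(1-\rho)N}\,\bigl(z-z'+o(1)\bigr). \tag{6}
$$

A *loaded carrier* has $n$ *anchors*, whose gain is 1 on that carrier and 0 elsewhere. At most six other users, its *visitors*, have positive gain on it.

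**Lemma 4**: Suppose that the anchors of a loaded carrier have $1/\gamma_j=1/\gamma^*+\delta_j/N$ with $|\delta_j|\le1$, and let $\delta$ be the average of the $\delta_j$. Suppose that $t$ visitors are active and the others are idle. Then visitor $k$ sees the level $L(z_k)$, where

$$
z_k=\begin{cases}t-1-\rho\delta+o(1)&\text{if $k$ is active},\\ t-\rho\nu-\rho\delta+o(1)&\text{if $k$ is idle}.\end{cases} \tag{7}
$$

All users in the constructions below have at most two positive gains. In an $\varepsilon$-equilibrium, Lemma 3 therefore gives the hypotheses of Lemma 4, with $|\delta|\le s/2+o(1)$.

A *guard with threshold $j$* is a visitor with gain $L(j-\rho\nu/2)/\sigma^2$ on its loaded carrier. It also has gain 1 on a private carrier, where all other users have gain 0. Its effective gains on the loaded and private carriers are in the ratio $L(j-\rho\nu/2)/L(z_k)$. We claim that if $s<\nu$ and $N$ is large, then in every $\varepsilon$-equilibrium

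$$
\text{a guard with threshold $j$ is active on its loaded carrier}\iff t\le j. \tag{8}
$$

If the guard is active there, Lemma 3 and (6) give $z_k\le j-\rho\nu/2+o(1)$. By (7), $t-1-j\le\rho(s-\nu)/2+o(1)<0$, so $t\le j$. If it is idle there, it is active on its private carrier, and so $z_k\ge j-\rho\nu/2-o(1)$. By (7), $t-j\ge\rho(\nu-s)/2-o(1)>0$. This proves (8).

*Proof of Proposition 2*: Choose $\rho<1$ so that $\nu>s$. Take one loaded carrier whose only visitor is a guard with threshold 0, together with the guard's private carrier. If the guard is active on the loaded carrier then $t=1$, and if it is idle then $t=0$. Both cases contradict (8).

Now fix $N$, and suppose that a sequence of gain matrices converging to this one admits $\varepsilon$-equilibria. Since $D=2$, Lemma 3 applies to all users, so every SINR is at most $\gamma^*+O(1/N)$. There are $n+1$ users. By (1), the strongest user on either carrier has $\sigma^2/J\ge1-\rho-O(1/N)>0$. Thus all received powers and levels are bounded along the sequence.

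It follows that $\max_\ell\hat h_{k\ell}$ is bounded above and away from zero. Each user's total power is bounded above, because $(1-\varepsilon)u_k^{\rm br}\le u_k\le2/\sum_\ell p_{k\ell}$. It is bounded away from zero, because the user is active somewhere. By continuity, a subsequence converges to an $\varepsilon$-equilibrium of the limiting system, which is a contradiction. Hence no sufficiently close gain matrix admits an $\varepsilon$-equilibrium. $\Box$

*Proof of Proposition 3*: We reduce from exact cover by 3-element sets, which is NP-complete even when every element lies in exactly three sets [19]. Take $\rho=1/3$, so that $s<\nu\le1$. Build the following system.

- Each set $S$ has a loaded carrier with two guards of threshold 2.
- Each element $x$ has a loaded carrier with one guard of threshold 3 and two guards of threshold 2.
- Each pair $x\in S$ has a *link* user, with gain 1 on carrier $x$ and gain $L(0)/L(1/2)$ on carrier $S$.

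The system is feasible because $n+6\le m$ for large $N$. If a link sees the levels $L(z_x)$ and $L(z_S)$, then by (6) its effective gains satisfy

$$
\frac{\hat h_S}{\hat h_x}=1+\frac{e^*}{(1-\rho)N}\left(z_x-z_S-\tfrac12+o(1)\right). \tag{9}
$$

Suppose first that an $\varepsilon$-equilibrium exists, and apply (8). On a set carrier with $t\le2$, both guards are active, so no link is active. On a set carrier with $t\ge3$, both guards are idle, so all three links are active.

On an element carrier, $t\le2$ would make three guards active, and $t\ge4$ would leave only the three links able to be active. Both are impossible. Hence $t=3$, and exactly one guard and two links are active.

No link is active on both of its carriers. Otherwise $t=3$ on both, and (7) gives $z_x-z_S\le\rho s+o(1)\le\frac13+o(1)$. By (9), this contradicts the bound $r\ge1-5\varepsilon$ on carrier $S$. So each element has exactly one link active on a set carrier. The sets whose three links are active form an exact cover.

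Conversely, suppose that an exact cover is given. Put the link of $x\in S$ on $S$ if $S$ is in the cover, and on $x$ otherwise. Put the threshold-3 guards, and the guards of sets outside the cover, on their loaded carriers. Put all other guards on their private carriers. Set every SINR to $\gamma^*$, so that Lemma 4 applies with $\delta=0$. We check that every visitor is on its best carrier.

- A guard on its loaded carrier has $z=j-1+o(1)<j-\rho\nu/2$.
- A guard on its private carrier has $z=j+1-\rho\nu+o(1)>j-\rho\nu/2$.
- A link on $S$ has $z_x-z_S=1-\rho\nu+o(1)\geq\frac23-o(1)$.
- A link on $x$ has $z_x-z_S=\rho\nu+o(1)\leq\frac13+o(1)$.

The anchors have no alternative carrier, so this profile is an exact Nash equilibrium.

The gains take at most five values, which do not depend on the instance. The argument is unaffected if the guard and link gains are changed by factors $1+o(1/N)$, so they can be taken rational. The reduction is therefore polynomial. $\Box$

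Propositions 1 and 2 identify $(1+o(1))\kappa/(8N^2)$ as the smallest tolerance that guarantees existence, for both receivers. For the matched filter, Proposition 3 shows that intractability begins at the same point.

## V. Distributed Power Control

In the BMP algorithm [4], the users take turns in a fixed cyclic order. Each moves to a best carrier and sets its SINR to $\gamma^*$. This algorithm can fail even to approach an equilibrium.

**Proposition 4**: For the matched filter, there is an $\varepsilon_0>0$, depending only on $f$, with the following property. For all large $N$, there are a three-carrier system with positive gains, an update order and initial powers such that the system has an exact Nash equilibrium, but no profile visited by the BMP algorithm is an $\varepsilon_0$-equilibrium. The same holds for all sufficiently close gains and initial powers.

The proof is given in Appendix II. Failure of exact convergence already occurs with four users and two carriers, as shown at the end of that appendix.

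We obtain convergence by making two changes. The access point reports posted levels that never decrease, and a user looks for another carrier only when its own SINR is too low. Call a carrier *overloaded* if it has users and their SINR is below $\gamma_-$.

**The Ascending-Level Algorithm**: Fix a step size $0<\xi\le e_-/N$. At all times, a user on carrier $\ell$ transmits there with power $\gamma_-\pi_\ell/h_{k\ell}$.

1. Set $\pi_\ell=\sigma^2$ for all $\ell$. Each user selects a carrier that maximizes $h_{k\ell}$.
2. If no carrier is overloaded, stop.
3. Run a round in which the users take turns, one at a time and in any order, each at least once. A user whose SINR is at least $\gamma_-$ stays where it is. Any other user moves to a carrier that maximizes $h_{k\ell}/\pi_\ell$, staying if its own carrier is a maximizer.
4. For each carrier that was overloaded throughout the round, the access point multiplies $\pi_\ell$ by $1+\xi$. Go to step 2.

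User $k$ needs only its own SINR and the $D$ numbers $h_{k\ell}/\pi_\ell$, which replace the effective gains fed back in the BMP algorithm. The access point treats each carrier separately. Let $H\geq1$ be the largest ratio between two positive gains of the same user.

**Proposition 5**: Let $N>\gamma^*/2$. For either receiver and every feasible system, the ascending-level algorithm stops within $(K+1)D\Lambda$ rounds, where

$$
\Lambda=D+\frac{\ln\left(2NH^{D-1}/e_-\right)}{\ln(1+\xi)} .
$$

It stops at an $(\varepsilon_N+\xi)$-equilibrium in which every SINR lies in $[\gamma_-,\gamma_+]$.

*Proof*: By Lemma 1, carrier $\ell$ is overloaded if and only if $\pi_\ell<b_{n_\ell-1}$. We first show that at all times

$$
\pi_\ell\le b_{n_\ell},\qquad (1+\xi)\frac{h_{k,c(k)}}{\pi_{c(k)}}\ge\frac{h_{ki}}{\pi_i}\qquad\text{for all }\ell,k,i. \tag{10}
$$

Both inequalities hold initially. An arrival preserves the first. A departure occurs only when $\pi_\ell<b_{n_\ell-1}$, so it also preserves the first. A raise occurs under the same condition, and $(1+\xi)b_{n-1}\le b_n$ because $\xi\le e_-/N$.

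For the second inequality, a user that moves goes to an exact maximizer of $h_{ki}/\pi_i$. Just before $\pi_\ell$ is raised, every user on $\ell$ has had a turn at the current posted levels and has selected $\ell$ as an exact maximizer. The raise costs a factor $1+\xi$, and raises on other carriers only help. This proves (10).

Next we bound the posted levels. Since $(m-1)e^*<N$, equation (2) gives

$$
1-\frac{(m-1)e_-}{N}>1-\frac{e_-}{e^*}=\frac{e_-}{2N},
$$

so $b_{m-1}<2N\sigma^2/e_-$. Let $\ell$ be overloaded. If $n_\ell\le m$, then $\pi_\ell<b_{m-1}$.

If $n_\ell>m$, fix a feasible assignment $c^*$ and draw an arc from $c(k)$ to $c^*(k)$ for each user $k$. Let $U$ be the set of carriers reachable from $\ell$, including $\ell$. All users now on $U$ are placed in $U$ by $c^*$, so there are at most $m|U|$ of them. Some carrier in $U$ therefore has at most $m-1$ users, and its posted level is at most $b_{m-1}$. Along any arc $i\to i'$, (10) gives $\pi_i\le(1+\xi)H\pi_{i'}$.

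In both cases, $\pi_\ell\le((1+\xi)H)^{D-1}b_{m-1}$. Only overloaded carriers are raised, so each carrier is raised at most $\Lambda$ times.

After its initial choice or a move, a user cannot move again until its carrier is raised. There are thus at most $KD\Lambda$ moves. Each round starts with an overloaded carrier, so it contains a move or ends with a raise. This proves the bound on the number of rounds.

At termination, $b_{n_\ell-1}\le\pi_\ell\le b_{n_\ell}$ for all $\ell$. By Lemma 1 and (10), each user has SINR in $[\gamma_-,\gamma_+]$ and $r_{k,c(k)}\ge1/(1+\xi)$. By (4), $u_k/u_k^{\rm br}\ge(1-\varepsilon_N)/(1+\xi)\ge1-\varepsilon_N-\xi$. $\Box$

With $\xi=e_-/N^3$, the algorithm attains the optimal tolerance $(1+o(1))\kappa/(8N^2)$ in a number of rounds polynomial in $K$, $D$, $N$ and $\ln H$.

## VI. Power Limits and Heterogeneous Users

Suppose now that user $k$ is restricted to $p_{k\ell}\le P_k$, with $0<P_k<\infty$. Suppose also that it has its own efficiency function $f_k$, with target $\gamma_k^*$. The $f_k$ belong to a fixed finite set of functions satisfying the assumptions of Section II. Best responses are taken subject to the power limit. The users of a carrier can no longer be given equal received powers, but a second-order guarantee survives.

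**Proposition 6**: For the matched filter, there is a constant $C$, depending only on the set of efficiency functions, such that the game has a $(CD/N^2)$-equilibrium for all $K$, $D$, gains and power limits. Feasibility is not required.

*Proof*: Let $\theta=\max_k\gamma_k^*/N$. Every profile is a 1-equilibrium, so we may assume that $D\theta^2\le1/64$.

For $\pi\in[\sigma^2,\infty)^D$, put

$$
p_k=\min\left\{P_k,\ \frac{\gamma_k^*}{\max_\ell(h_{k\ell}/\pi_\ell)}\right\}.
$$

Let $y_k$ range over the probability vectors supported on the maximizers of $h_{k\ell}/\pi_\ell$. The correspondence $\pi\mapsto(\sigma^2+\frac1N\sum_k y_{k\ell}p_kh_{k\ell})_\ell$ has bounded range, a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. Fix these $\pi$, $p$ and $y$, and put $w_k=(p_k/N)\max_\ell(h_{k\ell}/\pi_\ell)\le\theta$. Then

$$
\frac{\sigma^2}{\pi_\ell}+\sum_ky_{k\ell}w_k=1\qquad\text{for all }\ell.
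$$

For an assignment $c$, define

$$
\zeta_\ell(c)=\frac1{\pi_\ell}\Bigl(\sigma^2+\frac1N\sum_{k:\,c(k)=\ell}p_kh_{k\ell}\Bigr).
$$

We have $\sum_\ell\zeta_\ell(c)\le D$, with equality if $c$ lies in the support of $y$.

We round $y$ along a forest, as in [15]. Shifting the masses $y_{k\ell}w_k$ around cycles of the user–carrier graph preserves their row and column sums, so we may assume that the support is a forest. Root each tree at a carrier and work downward.

At carrier $\ell$, keep track of the sum of $w_k(\mathbf 1\{c(k)=\ell\}-y_{k\ell})$ over the neighboring users already assigned. The parent user, if any, contributes at most $\theta$ in absolute value. A child user that is a leaf has $y_{k\ell}=1$ and is assigned to $\ell$ with no error. Each other child user is assigned to $\ell$ if the current sum is nonpositive, and to one of its own child carriers otherwise. The sum stays in $[-\theta,\theta]$. This gives an assignment $c^\circ$ in the support of $y$ with $|\zeta_\ell(c^\circ)-1|\le\theta$ for all $\ell$.

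Now let $c$ maximize $\prod_\ell\zeta_\ell(c)$, which is the fixed-power potential of [9]. Let user $k$ transmit with power $p_k$ on $c(k)$. Moving it from $\ell$ to $i$ multiplies the product by $(1+p_k\hat h_{ki}/N)/(1+p_k\hat h_{k\ell}/N)$. Hence every user is on a best carrier. With $\psi(x)=x-1-\ln x\ge0$, we have

$$
\sum_\ell\psi(\zeta_\ell(c))\le-\sum_\ell\ln\zeta_\ell(c)\le-\sum_\ell\ln\zeta_\ell(c^\circ)=\sum_\ell\psi(\zeta_\ell(c^\circ))\le D\theta^2 .
$$

Since $\psi(x)\ge\frac14\min\{(x-1)^2,1\}$, it follows that $|\zeta_\ell(c)-1|\le2\sqrt D\,\theta$. Also $J_{k\ell}/\pi_\ell\in[\zeta_\ell(c)-\theta,\ \zeta_\ell(c)]$. The SINR of user $k$ is therefore

$$
p_k\max_\ell\hat h_{k\ell}=Nw_k\bigl(1+O(\sqrt D\,\theta)\bigr).
$$

If $p_k=P_k$ and this SINR is at most $\gamma_k^*$, the user is playing a best response. Indeed, the utility of any strategy is a weighted average of ratios $f_k(\hat h_{k\ell}p)/p$ with $p\le P_k$, and none of these exceeds its present utility. In every other case the SINR is $\gamma_k^*(1+O(\sqrt D\,\theta))$, because $Nw_k\le\gamma_k^*$ with equality when $p_k<P_k$. By (3) and (4), the relative loss is then $O(D\theta^2)$. $\Box$

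## VII. Conclusion

We have determined the tolerance needed for stability in the energy-efficient multi-carrier power control game. For feasible systems with a common efficiency function and no power limit, it is $(1+o(1))\kappa/(8N^2)$ in both the matched-filter and the large-system MMSE model. A distributed algorithm with nondecreasing posted levels attains this value. For the matched filter, any smaller constant makes existence NP-hard to decide, and cyclic best response can remain a constant distance from equilibrium even when one exists.

Three questions are left open. For the MMSE detector, hardness is proved only for constants below $\kappa/(8(1+\gamma^*)^2)$. With power limits, we do not know whether the factor $D$ in Proposition 6 is necessary. Finally, the propositions concern the SINR model (1), and do not cover the fluctuations caused by a particular finite set of spreading sequences.

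## Appendix I. Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

We omit the user index. The user is not silent, and by (4),

$$
\sum_\ell p_\ell\bigl(1-\varepsilon-r_\ell\phi(\gamma_\ell)\bigr)\le0 . \tag{11}
$$

Some carrier $i$ with $p_i>0$ therefore has $r_i\phi(\gamma_i)\ge1-\varepsilon$. By (3) and the unimodality of $\phi$, $|1/\gamma_i-1/\gamma^*|\le(s/2+o(1))/N$. This proves the last assertion of the lemma and shows that the user is active on $i$. Moreover, $p_i\max_\ell\hat h_\ell=\gamma_i/r_i\le2\gamma^*$ for large $N$.

Let $\ell$ be the other carrier with positive gain, if there is one. In (11), the term for $i$ is at least $-\varepsilon p_i$, and the terms with zero gain are nonnegative. So the term for $\ell$ is at most $\varepsilon p_i$. Multiplying by $\hat h_\ell$ gives

$$
\gamma_\ell\bigl(1-\varepsilon-r_\ell\phi(\gamma_\ell)\bigr)\le2\gamma^*\varepsilon .
$$

If $\gamma_\ell\ge\gamma^*/2$, then $r_\ell\phi(\gamma_\ell)\ge1-5\varepsilon$. In this case the user is active on $\ell$ and $r_\ell\ge1-5\varepsilon$. Otherwise $\phi(\gamma_\ell)\le\phi(\gamma^*/2)<1$, so $\gamma_\ell=O(\varepsilon)$ and the user is idle on $\ell$. $\Box$

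### B. Proof of Lemma 4

We omit the carrier index. Summing over all users, define

$$
G(J)=\frac{\sigma^2}{J}+\frac1N\sum_ie\!\left(\frac{q_i}{J}\right).
$$

By (1), every user $k$ satisfies

$$
G(J_k)=1+e(\gamma_k)/N . \tag{12}
$$

The user $i$ with the largest received power has $\sigma^2/J_i\ge1-(n+6)e(\gamma_i)/N\ge1-\rho-o(1)$. As a function of $1/J$, $G$ increases at rate at least $\sigma^2$. By (12), the numbers $\sigma^2/J_k$ therefore differ from one another by $O(1/N)$. Hence all the $J_k$ agree up to factors $1+O(1/N)$.

For $J$ between any two of these levels, each anchor $j$ has $q_j/J=\gamma^*+O(1/N)$, and $G(J)=1+O(1/N)$. Thus $\sigma^2/J=1-\rho+o(1)$. Since $xe'(x)=e(x)/(1+\chi x)$, we obtain

$$
-JG'(J)=\lambda+o(1),\qquad \lambda=1-\rho+\frac{\rho}{1+\chi\gamma^*}.
$$

Note that $e^*/(\gamma^*\lambda)=\nu$.

Let $k$ be a visitor, and put $\iota=1$ if it is idle and $\iota=0$ if it is active. For an anchor $j$, (12) and the mean value theorem give

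$$
\ln\frac{J_k}{J_j}=\frac{e(\gamma_j)-e(\gamma_k)}{N(\lambda+o(1))}=\frac{\iota e^*/\lambda+o(1)}{N}.
$$

Consequently,

$$
\frac{J_k}{q_j}=\frac1{\gamma_j}\,\frac{J_k}{J_j}=\frac1{\gamma^*}+\frac{\delta_j+\iota\nu+o(1)}{N},
$$

and by (2),

$$
e\!\left(\frac{q_j}{J_k}\right)=e^*-\frac{(e^*)^2(\delta_j+\iota\nu+o(1))}{N}.
$$

The sum of these terms over the anchors is $e^*(n-\rho\delta-\iota\rho\nu)+o(1)$. The other visitors contribute $(t-1+\iota)e^*+o(1)$ to the sum in (1). Substituting in (1) gives $J_k=L(z_k)$, with $z_k=t-1+\iota-\rho\delta-\iota\rho\nu+o(1)$. This is (7). $\Box$

## Appendix II. Non-Convergence of the BMP Algorithm

### A. Proof of Proposition 4

Normalize $\sigma^2=1$. Put $\beta=\gamma^*/N$, $\rho=3/4$ and $\tau=\tanh\rho$, so that $\tau>0.6$. Let $\eta\in(0,1/16]$ be a small constant, to be fixed below. The constants in the $O(\cdot)$ terms are absolute.

*The system.* For each carrier $\ell\in\{1,2,3\}$, there is a group $A_\ell$ of $n=\lfloor\rho/\beta\rfloor$ users with gain 1 on $\ell$. For each pair $i<j$, there is a group $B_{ij}$ of $g=\lfloor\eta/\beta\rfloor$ users with gain 1 on both $i$ and $j$. All other gains equal $1/2$.

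Put $A_\ell$ on carrier $\ell$, and put $B_{12}$, $B_{23}$, $B_{13}$ on carriers 1, 2, 3, respectively. The three loads are equal and $(n+g)\beta<1$, so all SINRs can be set to $\gamma^*$. Each user then sees a strictly lower level on its own carrier than on the others. This is a Nash equilibrium with strict carrier preferences.

*A periodic schedule.* Let the groups update in the order

$$
A_1,\ B_{12},\ A_3,\ B_{13},\ A_2,\ B_{23}.
$$

Consider the following schedule of period two rounds. The users of $A_\ell$ stay on $\ell$. The users of $B_{ij}$ move from $i$ to $j$ in odd rounds and back in even rounds. At its turn, each user sets its SINR to $\gamma^*$.

Let $\mathbf y$ list, for the $2K$ turns of a period, the level that the updating user sees on its scheduled carrier. A user that sees level $y$ adds $\beta y$ to the level seen by the others on that carrier until its next turn. Periodicity therefore means

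$$
\mathbf y=\mathbf 1+\beta M\mathbf y, \tag{13}
$$

where $M$ is a nonnegative matrix determined by the schedule. The row sums of $\beta M$ are at most $\rho+2\eta\le7/8$. Thus (13) has a unique solution, which is positive. In the maximum norm, any trial vector is within 8 times its residual of that solution.

*The levels along the schedule.* Let $v_\ell$ be the number of $B$-users on carrier $\ell$ divided by $g$, minus 1. As the three $B$-groups move in an odd round, $\mathbf v$ passes through

$$
(1,0,-1)\to(0,1,-1)\to(-1,1,0)\to(-1,0,1).
$$

In an even round all signs are reversed. While $A_\ell$ updates, $v_\ell$ is constant. In an odd round its value is $1$, $1$, $-1$ for $\ell=1,2,3$, respectively. Let $w_\ell$ be $\tau$ times the value of $v_\ell$ during the latest update of $A_\ell$.

Put $\bar J=1/(1-\rho-\eta)$. For the $a$-th user of $A_\ell$, take the trial level $\bar J(1+\eta x_a)$, where

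$$
x_a=v_\ell\,(1-\tau)\exp(2\beta a).
$$

For a $B$-user joining carrier $\ell$, take the trial level $\bar J(1+\eta(v_\ell+w_\ell))$. At any turn, these trial values produce on carrier $\ell$ the level

$$
\bar J\Bigl(1+\eta\Bigl(v_\ell+\beta\sum_a x_a\Bigr)\Bigr)+O(\eta^2+\beta), \tag{14}
$$

where each $x_a$ is taken at that user's latest turn.

Note that $1-\tau=2/(\exp(2\rho)+1)$. Between updates of $A_\ell$, all the $x_a$ have the same sign, and

$$
\beta\sum_ax_a=\pm(1-\tau)\frac{\exp(2\rho)-1}{2}+O(\beta)=w_\ell+O(\beta).
$$

At the turn of the $a$-th user of $A_\ell$, the earlier users have the sign of $v_\ell$ and the later ones have the opposite sign. The same sum is then

$$
v_\ell(1-\tau)\left[\frac{\exp(2\beta a)-1}{2}-\frac{\exp(2\rho)-\exp(2\beta a)}{2}\right]+O(\beta)=x_a-v_\ell+O(\beta).
$$

By (14), the trial vector has residual $O(\eta^2+\beta)$ in (13). The true periodic solution is therefore within $O(\eta^2+\beta)$ of it. In particular, between updates of $A_\ell$, the true level on carrier $\ell$ is $\bar J(1+\eta(v_\ell+w_\ell))+O(\eta^2+\beta)$.

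*The schedule consists of best responses.* All levels are $\bar J+O(\eta+\beta)$, so a carrier with gain $1/2$ is never best when $\eta$ and $\beta$ are small. Suppose that a $B$-user is scheduled to move from $\ell$ to $\ell'$. The update order and the values of $\mathbf v$ give $w_\ell=\tau$, $w_{\ell'}=-\tau$ and $v_\ell-v_{\ell'}\ge-1$. The level on $\ell$ thus exceeds the level on $\ell'$ by at least

$$
\bar J\eta(2\tau-1)-O(\eta^2+\beta).
$$

This is positive once $\eta$ is fixed small enough and $N$ is large. The periodic solution is therefore a trajectory of the BMP algorithm.

*The loss.* At any time, choose a group $A_\ell$ that is not in the middle of its update. The received powers of its first and last users are in the ratio $1\pm2\tau\eta+O(\eta^2+\beta)$, while the levels they see differ by $O(\beta)$. Since $2\tau>1.2$, their SINRs differ by a factor greater than $1+\eta$ for small $\eta$ and large $N$. By (4), one of them has a relative loss of at least

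$$
1-\max\left\{\phi\bigl(\gamma^*\sqrt{1+\eta}\bigr),\ \phi\bigl(\gamma^*/\sqrt{1+\eta}\bigr)\right\}>0 .
$$

Take $\varepsilon_0$ to be half of this number.

All carrier choices along the period are strict. For the given schedule, the update of the received powers does not involve the gains and is nonexpansive in the maximum norm. Sufficiently small changes in the gains and initial powers therefore leave the schedule unchanged and keep the trajectory close to the periodic one. They also preserve the Nash equilibrium, whose carrier preferences are strict. $\Box$

### B. An Example with Four Users and Two Carriers

Let $\sqrt2-1<\beta<1$, and measure received powers in units of $N\sigma^2$. Users 1 and 2 have equal gains on the two carriers. User 3 can use only carrier 1, and user 4 only carrier 2. Placing users 1 and 2 on different carriers gives a Nash equilibrium.

Start instead with users 1 and 2 on carrier 1, with powers $x=\beta(1+\beta)$ and $x'=\beta(1+\beta)^2$. Let users 3 and 4 have powers $\beta(1+x+x')$ and $\beta$, and update in the order 1, 2, 3, 4.

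User 1 moves to carrier 2 with power $x$. User 2 then sees the level $1+\beta(1+x+x')$ on carrier 1 and $(1+\beta)^2$ on carrier 2, in units of $\sigma^2$. The first is larger exactly when $\beta(2+\beta)>1$, which holds here. So user 2 also moves, with power $x'$. Users 3 and 4 then choose the powers $\beta$ and $\beta(1+x+x')$. The new state is the mirror image of the initial one, and the BMP algorithm alternates between these two states forever.
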